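\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{prf}[1][Proof]{\par\emph{#1: }}{\hfill QED.\par\medskip}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Simple Proofs of Improved Gilbert-Varshamov Bounds on Sizes of Permutation Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(n,d)$ be the largest number of permutations of $n$ symbols
with pairwise Hamming distances at least $d$. Yang, Chen and Yuan
proved that for $d=\alpha n$, with $0<\alpha<1/2$ fixed, $P(n,d)$
exceeds the Gilbert-Varshamov bound by a factor $\Omega(n)$. First
we prove this theorem by a short construction, which needs neither a
theorem on sparse graphs nor an estimate of intersections of balls.
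In the same range the construction gives the exponential factor
$(2-2\alpha-o(1))^d$. Next we give a separate short argument which
proves from first principles all three graph theoretic bounds of
these authors: the one above, the one for $d=n^{\alpha}$ with
$0<\alpha<1$ fixed, and the explicit one for $3\leq d\leq n$.
\end{abstract}

\section{Introduction}
An $(n,d)$ permutation array (PA), also called a permutation code,
is a set of permutations of $n$ symbols in which any two members
disagree in at least $d$ positions. We write $P(n,d)$ for the largest
size of such a set. PAs are used for data transmission over power
lines, and $P(n,d)$ is known only in special cases~\cite{CCD}.

Yang, Chen and Yuan~\cite{YCY} showed that the greedy lower bound on
$P(n,d)$ can be multiplied by a factor of order $n$ when $d/n$ is a
constant in $(0,1/2)$. The purpose of this correspondence is to give
a simpler proof of this theorem, and of the two bounds that accompany
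it in~\cite{YCY}.

\subsection{Concepts and Notations}
Let $S_n$ be the group of permutations of $Z_n=\{0,\ldots,n-1\}$,
with identity $\mathbf{1}$. We identify $\bx\in S_n$ with the word
$(x_0,\ldots,x_{n-1})$ of its values, and write $d(\bx,\by)$ for the
Hamming distance, which is invariant under multiplication in $S_n$.
The support of $\bx$ is $\{i:x_i\neq i\}$, and its size is the weight
$wt(\bx)$. We say that $\bx$ covers the members of the ball
$\bB(\bx)=\{\by\in S_n:d(\bx,\by)<d\}$. Every such ball has size
\[
V=V(n,d-1)=\sum_{i=0}^{d-1}\binom{n}{i}D_i,
\]
where $D_i$ counts the derangements of $i$ points. The $i$th term is
at most $n^i$. Since $D_i\geq i!/3$ for $i\geq2$, we also have
\begin{equation}\label{eq:V}
V\geq\frac13\binom{n}{d-1}(d-1)!\geq\frac13(n-d)^{d-1}
\qquad(3\leq d\leq n).
\end{equation}
The volume of the corresponding binary ball is
$V_2=\sum_{i<d}\binom{n}{i}\leq2^n$. We define the \emph{gain}
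$\gamma=\gamma(n,d)$ by
\[
P(n,d)=\gamma\cdot\frac{n!}{V}.
\]
The field with $q$ elements is $F_q$. In $d=\alpha n$ and
$d=n^{\alpha}$ the right side is rounded up if necessary, and
asymptotic notation refers to $n\to\infty$ with $\alpha$ fixed.

\subsection{Previous Work on the Lower Bounds on $P(n,d)$}
The balls around the members of a maximal PA cover $S_n$. This gives
the Gilbert-Varshamov bound~\cite{FD}, which in our notation is
$\gamma\geq1$. The following three improvements are Theorems 2, 3
and 1 of~\cite{YCY}, respectively. We refer to (a) as the main
theorem.

\begin{prop}~\cite{YCY}.\label{prop:YCY}
\begin{itemize}
\item[(a)] For each $0<\alpha<1/2$ there is $c>0$ such that
$\gamma\geq c\log_2V_2$ whenever $d=\alpha n$.
\item[(b)] For each $0<\alpha<1$ there is $c>0$ such that
$\gamma\geq c\log_2V$ whenever $d=n^{\alpha}$.
\item[(c)] For $3\leq d\leq n$ we have
$\gamma\geq\frac1{20}\log_2(V^2/E)$, where
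\[
E=\frac16\sum_{i,j=2}^{d-1}\binom{n}{i}D_iL_{i,j},\qquad
L_{i,j}=\sum_{k,l}\binom{i}{k}\binom{n-i}{j-k}\binom{k}{l}(l+j-k)!,
\]
and the last sum is over $0\leq l\leq k\leq\min(i,j)$ with
$i+j-2k+l<d$.
\end{itemize}
\end{prop}

The condition $d\geq3$ in (c) is implicit in~\cite{YCY}, as $E=0$ for
$d\leq2$.

The earlier proofs of (a) known to us all follow the method of Jiang
and Vardy~\cite{JV}. They show that the graph joining permutations
at distance less than $d$ has few triangles, and then apply a theorem
of Ajtai-Koml\'os-Szemer\'edi type~\cite{AKS} on independent sets.
In~\cite{YCY} the triangles are bounded through an estimate of Vu and
Wu~\cite{VW}. Tait, Vardy and Verstra\"ete~\cite{TVV} bound them by
entropy estimates for a fourfold sum. Kim, Liu and Tran~\cite{KLT}
use a concentration inequality for permutations of a given weight.
They obtain $\gamma=\Omega(n)$ also for $1/2\leq\alpha<1$, a range
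that we do not treat.

There is also an algebraic approach. Jin~\cite{Jin} and Wang et
al.~\cite{WZYG} proved $P(n,d)\geq n!/p^{d-2}$ for primes $p\geq n$
and $4\leq d<n$. This gives $\gamma=\Omega(n)$ for fixed $d$, but it
is exponentially weaker than the Gilbert-Varshamov bound for
$d=\alpha n$. The work closest to our construction is that of Micheli
and Neri~\cite{MN}. They allow a field of size $q<n$, reduce the
symbols modulo $q$, and apply the parity checks of a linear code. As
the same reduction is used in every position, a whole subgroup of
$S_n$, of order $2^{n-q}$ if $q<n\leq2q$, is sent to a single word,
and a second code is needed inside this subgroup.

\subsection{Our New Results}
Our main idea is to merge the symbols in pairs, with an
\emph{independent random pairing in each position}. This halves the
alphabet, and yet on average a permutation is confused with fewer
than $d$ others in its ball. No second code is needed, and we obtain
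the following bound.

\begin{thm}\label{thm:explicit}
If $\ell$ is an odd prime and $1\leq d\leq n\leq2\ell^2-\ell$, then
\[
P(n,d)\geq\frac{n!}{d\,\ell^{\,2d+\ell-3}}.
\]
\end{thm}

For $d=\alpha n$ and the least admissible $\ell$, the denominator is
$(n/2)^de^{o(n)}$, while $V\geq(n-d)^{d-1}/3$. So the main theorem
comes down to the inequality $n/2<n-d$.

\begin{thm}\label{thm:exp}
Fix $0<\alpha<1/2$ and let $d=\alpha n$. Then
\[
P(n,d)\geq(2-2\alpha-o(1))^d\,\frac{n!}{V}.
\]
In particular, Proposition~\ref{prop:YCY}(a) holds.
\end{thm}

We know of no earlier exponential improvement of the
Gilbert-Varshamov bound in this range. Both theorems are proved in
Section II. The only outside result used there, apart from basic
algebra and probability, is that the ratio of consecutive primes
tends to $1$, a consequence of the prime number theorem.

Section III is independent of Section II and quotes no outside
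result. It proves the next two theorems, which together contain all
of Proposition~\ref{prop:YCY}.

\begin{thm}\label{thm:uniform}
Let $3\leq d\leq n/2+1$ and $\rho=(d-1)/n$. Then
\[
P(n,d)\geq\frac{n!}{V}\cdot\frac{d-1}{10}\ln\frac{1}{4\rho(1-\rho)}.
\]
In particular, Proposition~\ref{prop:YCY}(a) and (b) hold.
\end{thm}

\begin{thm}\label{thm:E}
Let $3\leq d\leq n$, and let $E$ be as in
Proposition~\ref{prop:YCY}. Then
\[
P(n,d)\geq\frac{n!}{7V}\ln\frac{V^2}{E}.
\]
In particular, Proposition~\ref{prop:YCY}(c) holds.
\end{thm}

\section{Improved Gilbert-Varshamov Bound by Halving the Alphabet}
We first show that a code over about $n/2$ letters yields a PA of the
same density, up to a factor $d$. The random ordering in the proof is
the familiar device behind the Caro-Wei bound (see~\cite{AS}). That
balanced random maps to $q$ values collide with probability below
$1/q$ is well known in universal hashing~\cite{Sar}.

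\begin{lem}\label{lem:halve}
Let $1\leq d\leq n\leq2q-1$, and let $K\subseteq F_q^n$ be a nonempty
code with minimum distance at least $d$. Then
\[
P(n,d)\geq\frac{n!}{d}\cdot\frac{|K|}{q^n}.
\]
\end{lem}
\begin{prf}
For each position $i$ choose, independently and uniformly, an
injection $Z_n\to F_q\times\{0,1\}$, and let $f_i:Z_n\to F_q$ be its
first component. For each symbol $s$ the value $f_i(s)$ is uniform.
Given this value, any other fixed symbol $s'$ satisfies
$f_i(s')=f_i(s)$ with probability $1/(2q-1)\leq1/n$. For
$\bx\in S_n$ put
\[
f(\bx)=(f_0(x_0),\ldots,f_{n-1}(x_{n-1})),
\]
a uniformly distributed word of $F_q^n$.

Call $\by$ a \emph{twin} of $\bx$ if $d(\bx,\by)<d$ and
$f(\by)=f(\bx)$. Let $t(\bx)$ be the number of twins of $\bx$,
including $\bx$ itself. There are at most $n^w$ permutations at
distance $w$ from $\bx$. Given $f(\bx)$, each of them has the same
image as $\bx$ with probability at most $n^{-w}$, because the
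positions are independent. Hence
\begin{equation}\label{eq:twins}
\Ex[\,t(\bx)\mid f(\bx)\,]\leq\sum_{w=0}^{d-1}n^wn^{-w}=d.
\end{equation}

Order $S_n$ uniformly at random, independently of $f$. Let $C$
consist of those $\bx$ that satisfy $f(\bx)\in K$ and come first
among their twins. If $\bx,\by\in C$ and $d(\bx,\by)<d$, then
$f(\bx)$ and $f(\by)$ are words of $K$ at distance less than $d$, so
they are equal. Thus $\bx$ and $\by$ are twins of each other, which
forces $\bx=\by$. Therefore $C$ is an $(n,d)$ PA. By Jensen's
inequality and (\ref{eq:twins}),
\[
\Pr[\bx\in C]=\frac{|K|}{q^n}\,
\Ex\left[\frac1{t(\bx)}\,\Big|\,f(\bx)\in K\right]
\geq\frac{|K|}{q^n}\cdot\frac1d.
\]
Summing over $\bx$ and using $P(n,d)\geq\Ex|C|$ gives the lemma.
\end{prf}

For $K$ we need a code almost as dense as a Reed-Solomon code, but
almost twice as long. The following one is a standard algebraic
geometry code in the sense of Goppa (see~\cite{Sti}). We verify its
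parameters directly.

\begin{lem}\label{lem:code}
Let $\ell$ be an odd prime, $q=\ell^2$ and
$1\leq d\leq n\leq2q-\ell$. There is a linear code $K\subseteq F_q^n$
with minimum distance at least $d$ and dimension at least
$n-d-(\ell-3)/2$.
\end{lem}
\begin{prf}
Let $g(u)=u^{\ell}+u$. For $u\in F_q$ we have $g(u)^{\ell}=g(u)$, so
$g(u)$ lies in $F_{\ell}$ and is therefore a square in $F_q$. As $g$
has at most $\ell$ roots, the equation $v^2=g(u)$ has at least
$2q-\ell$ solutions $(u,v)\in F_q^2$. Fix $n$ of them, and put
$m=n-d$. Let $K$ consist of the words obtained by evaluating
\[
a(u)+v\,b(u),\qquad\deg a\leq\frac m2,\quad\deg b\leq\frac{m-\ell}2,
\]
at these $n$ points. Here $a,b$ are polynomials over $F_q$, and
$\deg0=-\infty$.

Suppose $(a,b)\neq(0,0)$. The polynomial $h=a^2-gb^2$ has degree at
most $m$, and it is nonzero because $\deg g$ is odd. If the word
vanishes at $(u,v)$, then $h(u)=0$. If it vanishes at two points with
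the same $u$, these are $(u,\pm v)$ with $v\neq0$. In that case
$a(u)=b(u)=0$, and $u$ is a multiple root of $h$. So the word has at
most $m$ zero entries, and at least $d$ nonzero entries.

In particular the evaluation map is injective. Exactly one of $m$ and
$m-\ell$ is odd, so
\[
\dim K\geq\left\lfloor\frac m2\right\rfloor
+\left\lfloor\frac{m-\ell}2\right\rfloor+2=m-\frac{\ell-3}2.
\]
\end{prf}

\begin{prf}[Proof of Theorem~\ref{thm:explicit}]
The code of Lemma~\ref{lem:code} has
$|K|/q^n\geq\ell^{-(2d+\ell-3)}$. Apply Lemma~\ref{lem:halve}.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{thm:exp}]
Let $\ell$ be the least odd prime with $2\ell^2-\ell\geq n$. Since
the ratio of consecutive primes tends to $1$, we have
$\ell^2=(1/2+o(1))n$. For large $n$, Theorem~\ref{thm:explicit} and
(\ref{eq:V}) give
\begin{equation}\label{eq:gain}
\gamma\geq\frac{1}{3d\,\ell^{\,\ell-1}}
\left(\frac{n-d}{\ell^2}\right)^{d-1}.
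\end{equation}
Here $3d\,\ell^{\,\ell-1}=e^{O(\sqrt n\ln n)}=e^{o(d)}$ and
$(n-d)/\ell^2\to2-2\alpha$, which proves the bound.

As $2-2\alpha>1$, there is an integer $N\geq1$ such that
$\gamma\geq n\geq\log_2V_2$ for $n\geq N$. For $n<N$ we have
$\gamma\geq1\geq N^{-1}\log_2V_2$. So Proposition~\ref{prop:YCY}(a)
holds with $c=1/N$.
\end{prf}

\emph{Remark:} For $d=n^{\alpha}$ with $1/2<\alpha<1$, inequality
(\ref{eq:gain}) gives $\gamma\geq(2-o(1))^d$ in the same way. For
$\alpha\leq1/2$ the factor $\ell^{\,\ell-1}$ is too large, and we
need the argument of the next section.

\section{Improved Gilbert-Varshamov Bounds by a Random Permutation Array}
Throughout this section $3\leq d\leq n$. Put $\bB=\bB(\mathbf{1})$
and
\[
W=|\{(\bx,\by)\in\bB\times\bB:d(\bx,\by)<d\}|
=\sum_{\bx\in\bB}|\bB\cap\bB(\bx)|.
\]
The next lemma takes the place of the graph theorem quoted
in~\cite{YCY}. Its proof uses the hard-core model, following Davies
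et al.~\cite{DJPR} and Jenssen, Joos and Perkins~\cite{JJP}; see
\cite{DJKP} for general graphs with few triangles. Inequality
(\ref{eq:lower}) is the discrete form of
\cite[Proposition 9]{JJP}. We shorten the rest of their argument to a
single union bound.

\begin{lem}\label{lem:hardcore}
$\ln(V^2/W)\leq3\gamma$.
\end{lem}
\begin{prf}
Let $\lambda=V/W$. Choose an $(n,d)$ PA $C$, possibly empty, with
probability proportional to $\lambda^{|C|}$. By symmetry
$p=\Pr[\bx\in C]$ does not depend on $\bx$, and $pV\leq\gamma$ since
$p\,n!=\Ex|C|\leq P(n,d)$. Adding $\bx$ is a bijection from the PAs
that miss $\bB(\bx)$ to the PAs that contain $\bx$, so
\begin{equation}\label{eq:free}
\Pr[C\cap\bB(\bx)=\emptyset]=p/\lambda.
\end{equation}

Let $U$ be the set of permutations in $\bB$ that no member of
$C\setminus\bB$ covers. Given $C\setminus\bB$, the possible values of
$C\cap\bB$ are the PAs $I\subseteq U$, with weights $\lambda^{|I|}$.
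The empty set has weight $1$, and the total weight is at most
$(1+\lambda)^{|U|}\leq e^{\lambda|U|}$. By (\ref{eq:free}) with
$\bx=\mathbf{1}$ and Jensen's inequality,
\begin{equation}\label{eq:lower}
p/\lambda\geq\Ex\,e^{-\lambda|U|}\geq e^{-\lambda\Ex|U|}.
\end{equation}

If $\bx\in U$, then $C$ either misses $\bB(\bx)$ or meets
$\bB\cap\bB(\bx)$. Hence
$\Pr[\bx\in U]\leq p/\lambda+p\,|\bB\cap\bB(\bx)|$. Summing over
$\bx\in\bB$ gives $\lambda\Ex|U|\leq pV+\lambda pW=2pV$. Now
(\ref{eq:lower}) yields
\[
V^2/W=\lambda V\leq pVe^{2pV}\leq e^{3pV}\leq e^{3\gamma}.
\]
\end{prf}

We next bound $W$ by looking only at supports. The opening
symmetrization is similar to that in \cite[Lemma 10]{JJP}, and the
last step is the usual proof of the hypergeometric tail
bound~\cite{Chv}.

\begin{lem}\label{lem:W}
If $r=d-1\leq n/2$ and $\rho=r/n$, then
$W\leq6V^2\,(4\rho(1-\rho))^{r/2}$.
\end{lem}
\begin{prf}
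The involution $(\bx,\by)\mapsto(\bx^{-1},\bx^{-1}\by)$ preserves
$wt(\bx)$ and exchanges $wt(\by)$ with $d(\bx,\by)$. So at least half
of the pairs counted by $W$ satisfy $d(\bx,\by)\leq wt(\by)$.

Fix $\by\in\bB$, with support $Y$, and fix an $r$-set
$Y'\supseteq Y$. Let $\bx\in\bB$ have support $X$ and satisfy
$d(\bx,\by)\leq wt(\by)$. The two permutations disagree on
$X\setminus Y$ and on $Y\setminus X$, so
$|X\setminus Y|+|Y\setminus X|\leq|Y|$. This says
$|X\setminus Y|\leq|X\cap Y|$, and hence $|X\setminus Y'|\leq r/2$.
By adding points of $Y'$ we can enlarge $X$ to an $r$-set $X'$ with
$|X'\cap Y'|\geq r/2$. Let $\beta$ be the proportion of $r$-subsets
of $Z_n$ that meet $Y'$ in at least $r/2$ points; it does not depend
on $Y'$. Each $r$-set contains the supports of $r!$ permutations, so
by (\ref{eq:V}) there are at most $\beta\binom nr r!\leq3\beta V$
choices of $\bx$. Thus $W\leq6\beta V^2$.

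Let $R$ be a uniformly random $r$-set, and let
$z=(1-\rho)/\rho\geq1$. Since $\Pr[S\subseteq R]\leq\rho^{|S|}$,
\[
\beta z^{r/2}\leq\Ex\,z^{|R\cap Y'|}
=\sum_{S\subseteq Y'}(z-1)^{|S|}\Pr[S\subseteq R]
\leq(1+(z-1)\rho)^r=(2-2\rho)^r.
\]
Therefore $\beta\leq(4\rho(1-\rho))^{r/2}$.
\end{prf}

\begin{prf}[Proof of Theorem~\ref{thm:uniform}]
By Lemmas~\ref{lem:hardcore} and~\ref{lem:W}, and since
$\gamma\geq1$,
\[
\frac{d-1}{2}\ln\frac1{4\rho(1-\rho)}\leq\ln\frac{6V^2}{W}
\leq3\gamma+\ln6\leq5\gamma.
\]
This is the stated bound.

Because $\gamma\geq1$, it suffices to check
Proposition~\ref{prop:YCY}(a) and (b) for large $n$, when
$3\leq d\leq n/2+1$ holds. In (a) we have $\rho<\alpha<1/2$, so
$\gamma=\Omega(n)$, while $\log_2V_2\leq n$. In (b) we have
$\rho<n^{\alpha-1}$, so $\gamma=\Omega(d\ln n)$, while
$V\leq dn^{d-1}\leq n^d$.
\end{prf}

The quantity $E$ was defined in~\cite{YCY} as the outcome of a direct
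count. We repeat that count in the last proof, for completeness.

\begin{prf}[Proof of Theorem~\ref{thm:E}]
Let $\bx$ and $\by$ have supports $X$ and $Y$ of sizes $i$ and $j$.
If $|X\cap Y|=k$ and the permutations disagree at $l$ points of
$X\cap Y$, then $d(\bx,\by)=i+j-2k+l$. Given $\bx$, there are
$\binom ik\binom{n-i}{j-k}\binom kl$ ways to choose $Y$ and these $l$
points, and this choice determines $\by$ in all but $l+j-k$
positions. So $\bB(\bx)$ has at most $L_{i,j}$ members of weight $j$.

Let $W'$ be the number of pairs counted by $W$ in which neither
member is $\mathbf{1}$. No permutation has weight $1$, so the count
above gives $W'\leq6E$. The pairs $(\bx,\bx)$ show that
$W'\geq V-1\geq1$. Hence $W=W'+2V-1\leq4W'\leq24E$. By
Lemma~\ref{lem:hardcore} and $\gamma\geq1$,
\[
\ln(V^2/E)\leq3\gamma+\ln24\leq7\gamma.
\]
This is the stated bound. Since $7/\ln2<20$, it implies
Proposition~\ref{prop:YCY}(c).
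\end{prf}

\end{document}
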